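\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheoremstyle{boldstyle}{\topsep}{\topsep}{\itshape}{}{\bfseries}{.}{.5em}{}
\theoremstyle{boldstyle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\Unif}{Unif}
\DeclareMathOperator{\SPD}{SPD}
\DeclareMathOperator{\Risk}{Risk}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\E}{\mathbf{E}}

\title{Node Identifiability in Graph Neural Processes via Edge Expansion:
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

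\begin{abstract}
Graph neural processes can be asked to locate a hidden node from its
distances to $k$ random anchors. For random regular graphs on $n$ nodes, the
main theorem of Yan, Xie, Liu and Wang states that Weisfeiler--Lehman-bounded
models have risk at least $1/2-o(1)$ when $k=o(\log n)$, and that, under four
assumptions, models with Laplacian encodings succeed with constant $k$. We
give a short proof of the first statement in a stronger form: every decision
rule has risk $1-o(1)$. It uses only edge expansion and Markov's inequality.
The bound covers Laplacian models, so the constant-shot conclusion is false,
and the second statement can hold only vacuously. We prove it instead with
$k=O(\log n)$, which is the optimal order, within the original depth budget
and assuming only that the encoding is injective. Neither proof uses spectral
theory.
\end{abstract}

\section{Introduction}

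A Graph Neural Process (GNP) predicts a function on a graph from a few
observed values. Yan, Xie, Liu and Wang \cite{yan2025} study the case in which
the function is the distance to a hidden source in a random regular graph.
They compare encoders limited by the one-dimensional Weisfeiler--Lehman test
(WLGNPs) with encoders that also receive a Laplacian positional encoding
(Lap-GNPs). Their main theorem has two parts: WLGNPs fail with $o(\log n)$
observations, and Lap-GNPs succeed with a constant number.

Their argument for the first part combines a diameter bound, a count of
distance vectors and color refinement. For the second it combines heat kernels
on trees, a coupling of random walks, trilateration and eigenvector
anti-concentration. However, a positional encoding is computed from the graph,
and the graph is independent of the source. All information about the source
lies in the $k$ observed integers.

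\textbf{Motivation}:
This suggests setting the architecture aside and asking: \textit{How many
distances are needed to determine a node of a random regular graph?}

The answer is $\Theta(\log n)$. In an expander, the distance to an anchor
differs from its median by $O(1)$ on average, so $o(\log n)$ anchors produce
too few likely distance vectors. In the other direction, any two nodes of a
random regular graph are told apart by a constant fraction of all anchors.

\textbf{Outline \& Primary Contributions}:
Section~\ref{sec:lit} discusses earlier work, Section~\ref{sec:prelim} fixes
the model, Section~\ref{sec:theory} contains the proofs, and
Section~\ref{sec:concl} records what is left open. The contributions are:
\begin{enumerate}
\item A short proof of part (i) of \cite[Thm.~1]{yan2025} over the whole range
$k=o(\log n)$, for all decision rules, with risk $1-o(1)$ in place of
$1/2-o(1)$.
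\item A correction of part (ii). We do \emph{not} prove constant-shot
identifiability, because it is false. We prove identifiability with
$O(\log n)$ contexts, and the order cannot be lowered.
\item As a by-product, the metric dimension of a random regular graph of fixed
degree is $\Theta(\log n)$ with high probability.
\end{enumerate}

\section{Literature Review}\label{sec:lit}

\subsection{Counting Bounds for Node Localization}
Lemma~2 of \cite{yan2025} bounds the number of distance vectors by $(D+1)^k$,
where $D=\Theta(\log n)$ is the diameter. Two later papers
\cite{yan2026a,yan2026b} apply this count to arbitrary decoders, in a task
where a quantized spectral code of the source is also observed. In particular,
\cite[Lemma~1]{yan2026a} expresses the optimal success probability as the
number of codes divided by $n$. For constant $k$, this count already
contradicts the constant-shot conclusion of \cite{yan2025}.

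\subsection{Metric Dimension and Distance Queries}
The metric dimension of a graph is the least number of anchors whose distances
determine every node. Lower bounds that exploit the concentration of each
answer go back to Erd\H{o}s and R\'enyi \cite{er}. For binomial random graphs,
see \cite{bmp} and the entropy bound of D\'iaz, Hartle and Moore \cite{dhm}.
Concentration of distances in expanders is classical \cite{am}, and a
first-moment form close to ours appears in \cite[Lemma~25]{chang}. Our lower
bound combines these two known ideas.

Sampling anchors at random, once every pair is known to have many
distinguishing nodes, is Babai's method \cite{babai}. The work closest to our
upper bound is that of Mathieu and Zhou \cite{mz}, who bound the metric
dimension of random regular graphs by $O(\log^2 n)$. We follow their plan,
which builds on \cite{bf}: explore the graph from two nodes at once and count
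the nodes reached without a collision. Our change is to control all collisions
by one weighted exponential moment. This gives linearly many distinguishing
nodes and saves a factor of $\log n$.

\subsection{Limitations and Gap Analysis}
\emph{Lower bound.} The proof in \cite{yan2025} uses $(\log n)^k=o(n)$, which
fails once $k\ge\log n/\log\log n$. The converses for random regular graphs in
\cite{yan2026a,yan2026b} stop at the same scale. We know of no earlier proof
of part (i) in its full range.

\emph{Upper bound.} Step~3 of the proof of \cite[Thm.~1(ii)]{yan2025} requires
a reconstruction error, known only to be $o(1)$, to fall below a separation
known only to be at least $n^{-\beta}$. This does not follow, and
Theorem~\ref{thm:main}(i) shows that no other argument can reach the
conclusion.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graphs and Notations}
The degree $r\ge3$ is fixed, and $n\to\infty$ with $rn$ even. Implied
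constants may depend on $r$. We write $\Gcal_{n,r}$ for the uniform law on
simple $r$-regular graphs on $V=[n]$, and ``w.h.p.'' for probability $1-o(1)$.
The logarithm $\log$ is binary and $\ln$ is natural. Shortest-path distance is
$\SPD$, the neighbors of $v$ form $\Nb(v)$, and
$B(v,j)=\{w:\SPD(v,w)\le j\}$. Let $\partial S$ be the set of edges with
exactly one end in $S$. For $h>0$, a graph is an \emph{$h$-expander} if
$|\partial S|\ge h|S|$ whenever $|S|\le n/2$. Such a graph is connected.

\subsection{GNP Task and Model Classes}
\textbf{GNP Task.}
Draw $G\sim\Gcal_{n,r}$, a source $v_0\sim\Unif(V)$ and anchors
$v_1,\dots,v_k\sim\Unif(V)$, all independently. The learner sees $G$ and the
context $\Ccal=((v_i,y_i))_{i=1}^k$, where $y_i=\SPD(v_i,v_0)$. It must find
$v_0$, or equivalently the function $f_{G,v_0}=\SPD(\cdot,v_0)$.

\textbf{Model Classes.}
A message-passing layer updates each node from its own state and the multiset
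of its neighbors' states. A WLGNP encodes with such layers and no positional
features. A Lap-GNP also gives each node $v$ the feature
\[
\Psi(v)=\big((\lambda_i)_i,\ (\phi_i(v)^2)_i,\
(|\phi_i(v)\phi_j(v)|)_{i<j}\big).
\]
Here $(\lambda_i,\phi_i)_{i\le M}$ are the first $M$ nonzero eigenvalues of
the normalized Laplacian, with orthonormal eigenvectors. As in \cite{yan2025},
width and precision are unrestricted, and the decoder may search $V$ for an
estimate $\widehat v$ and then output $\SPD(\cdot,\widehat v)$.

\subsection{Bayes Risk Framework for Identifiability}
A \emph{decision rule} $\delta$ is any map from $(G,\Ccal)$ to $V$, possibly
using extra randomness that is independent of $v_0$ given the graph and
anchors. Its risk is $\Risk(\delta)=\Pr[\delta(G,\Ccal)\ne v_0]$. Every WLGNP
and every Lap-GNP defines such a rule. Once the graph, the anchors and the
extra randomness are fixed, the output is a function of $\bd(v_0)$, where
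\[
\bd(v)=\big(\SPD(v,v_1),\dots,\SPD(v,v_k)\big).
\]

\subsection{Random \texorpdfstring{$r$}{r}-Regular Graphs}
In the \emph{pairing model}, each node has $r$ half-edges, and a uniform
perfect matching of the $rn$ half-edges defines a multigraph. Conditioned on
being simple it has law $\Gcal_{n,r}$, and it is simple with probability
tending to $e^{-(r^2-1)/4}>0$ \cite{bollobas1980}. Hence any property that
holds w.h.p.\ in the pairing model holds w.h.p.\ in $\Gcal_{n,r}$. This is the
only outside result that we use.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Fix $r\ge3$ and consider the GNP task on $\Gcal_{n,r}$.
\begin{enumerate}
\item[(i)] (\emph{Lower bound for all rules}) If $k=o(\log n)$, every decision
rule has $\Risk(\delta)\ge1-o(1)$.
\item[(ii)] (\emph{Logarithmic-shot identifiability}) If
$k\ge192\,r^5\ln n$, there is a decision rule that w.h.p.\ finds $v_0$ and
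recovers $f_{G,v_0}$ on all of $V$. If $\Psi$ is w.h.p.\ injective, this is
achieved by a Lap-GNP of depth
\[
L\le\frac12\cdot\frac{\log n}{\log(r-1)}.
\]
\end{enumerate}
\end{theorem}

\subsection{Setup and Assumptions}
For comparison, \cite[Thm.~1]{yan2025} makes two assertions.
\begin{enumerate}
\item[(a)] For $k=o(\log n)$, WLGNPs have risk at least $\frac12(1-o(1))$.
\item[(b)] Under assumptions A1--A4, there is a constant $k_0$ such that
Lap-GNPs with $k\ge k_0$ contexts and depth at most
$\lceil(\frac12+c)\log n/\log(r-1)\rceil$ find $v_0$ w.h.p. Here $c>0$ is
fixed and $M=\Theta(\log n)$.
\end{enumerate}
The assumptions are that $\Psi$ does not depend on the eigenbasis (A1), that
$\Psi$ is w.h.p.\ injective with inverse-polynomial separation (A2), that
diffusion distance is comparable to an increasing function of $\SPD$ up to a
logarithmic radius (A3), and that a constant number of random anchors are in
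general position in a truncated spectral embedding (A4). Assertion (b) is
worded for any Lap-GNP. Since a model may ignore its input, we read it as
saying that a suitable one exists.

Theorem~\ref{thm:main}(i) contains (a). Theorem~\ref{thm:main}(ii) is (b) with
$k_0=O(\log n)$, and it uses only the injectivity in A2. We return to constant
$k_0$ in Section~\ref{subsec:status}.

\subsection{Lower-Bound Tools (for part (i))}

The lower bound rests on one deterministic estimate.

\begin{proposition}\label{prop:lower}
Let $G$ be an $r$-regular $h$-expander, fix any $k$ anchors, and let
$v_0\sim\Unif(V)$. For every map $g:\Zbb^k\to V$,
\begin{equation}\label{eq:lower}
\Pr\big[g(\bd(v_0))=v_0\big]\le\frac{rk}{h\log n}+\frac{3^k}{\sqrt n}.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: Distances stay near their medians.}
Let $f=\SPD(\cdot,v_i)$ and let $\mu_i$ be an integer median of $f$ on $V$.
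For $j\in\Zbb$, put $S_j=\{f\le j\}$ if $j<\mu_i$, and $S_j=\{f>j\}$ if
$j\ge\mu_i$. Each $S_j$ has at most $n/2$ nodes, and a node $v$ lies in
exactly $|f(v)-\mu_i|$ of these sets. The boundaries $\partial S_j$ are
disjoint, because $f$ changes by at most $1$ along an edge. Thus
\[
\sum_v|f(v)-\mu_i|=\sum_j|S_j|\le\frac1h\sum_j|\partial S_j|\le\frac{rn}{2h}.
\]
Summing over $i$ gives $\E\|\bd(v_0)-\mu\|_1\le rk/(2h)$, where
$\mu=(\mu_1,\dots,\mu_k)$.

\emph{Step 2: Few vectors are near $\mu$.}
Let $K$ be the set of $z\in\Zbb^k$ with $\|z-\mu\|_1\le\frac12\log n$. By
Markov's inequality, $\Pr[\bd(v_0)\notin K]\le rk/(h\log n)$. Also,
\[
|K|\le\sqrt n\sum_{z\in\Zbb^k}2^{-\|z-\mu\|_1}=3^k\sqrt n .
\]
If $g$ is correct and $\bd(v_0)\in K$, then $v_0\in g(K)$. This has
probability at most $|K|/n$.
\end{proof}

It is well known that random regular graphs are expanders
\cite{bollobas1988}. Any positive constant suffices here, so we include the
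usual first-moment proof in a crude form.

\begin{lemma}\label{lem:expand}
For some $h=h(r)>0$, the graph $G\sim\Gcal_{n,r}$ is w.h.p.\ an $h$-expander.
\end{lemma}

\begin{proof}
Work in the pairing model. Choose $h\in(0,\frac14]$ with
$(er/h)^h\le2^{1/8}$. For $1\le s\le n/2$, put
$Q_s=\binom ns\ge\max\{n,2^s\}$. If a set of $s$ nodes has $x\le hs$ boundary
edges, then its other $2q=rs-x$ half-edges are matched among themselves. The
number of possible such sets of half-edges is at most
\[
Q_s\sum_{x\le hs}\binom{rs}{x}\le Q_s\,(er/h)^{hs}\le Q_s^{9/8}.
\]
A given one is matched within itself with probability
\[
\binom{rn/2}{q}\Big/\binom{rn}{2q}\le\binom{rn}{2q}^{-1/2}.
\]
The quantity $\binom nj^{1/j}$ decreases in $j$, being the geometric mean of
$\frac n1,\frac{n-1}2,\dots,\frac{n-j+1}j$. Hence
\[
\binom{rn}{rs-x}\ge Q_s^{r-1}\binom n{s-x}\ge Q_s^{r-h}\ge Q_s^{11/4}.
\]
The failure probability is therefore at most
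\[
\sum_sQ_s^{9/8-11/8}\le n^{-1/8}\sum_{s\ge1}2^{-s/8}=o(1).\qedhere
\]
\end{proof}

\subsection{Upper-Bound Tools (for part (ii))}

Put $b=r-1$. Let $L$ be the largest integer with $b^{2L}\le n/(64r^2)$, and
let $J=2L$. We take $n$ large, so that $L\ge1$.

\begin{lemma}\label{lem:separate}
W.h.p., all distinct nodes $u,v$ of $G\sim\Gcal_{n,r}$ satisfy
\[
|B(u,J)\,\triangle\,B(v,J)|\ge\frac{n}{64r^5}.
\]
\end{lemma}

\begin{proof}
Work in the pairing model and fix $u\ne v$. It suffices to show that this pair
fails with probability $o(n^{-2})$.

\emph{Step 1: Exploration.}
Let $V_j$ be the set of nodes at distance $j$ from $\{u,v\}$. Reveal the
matching in rounds $j=0,\dots,J-1$. In round $j$, while $V_j$ has an unmatched
half-edge, select one and reveal its partner. Initially $u$ and $v$ are
\emph{discovered}. A step is a \emph{collision} if the partner lies at a
discovered node; otherwise the step discovers that node. The nodes discovered
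in round $j$ form $V_{j+1}$. Let $X_j$ be the number of collisions in round
$j$, and set
\[
W=\sum_{j<J}b^{-j}X_j .
\]
A newly discovered node has $b$ unmatched half-edges, so round $j$ has at most
$2rb^j$ steps. Throughout that round, the number $D$ of discovered nodes is at
most $2+2r(1+\dots+b^j)\le4rb^j$. Each partner is uniform among fewer than
$rn$ half-edges, of which $r(n-D)$ lie at undiscovered nodes. Given the past,
a step in round $j$ is thus a collision with probability at most
$D/n\le4rb^j/n$.

\emph{Step 2: Collisions have small total weight.}
Conditioning step by step and using $1+x\le e^x$, we get
\[
\ln\E\,n^W\le\frac{8r^2}{n}\sum_{j<J}b^{2j}\big(n^{b^{-j}}-1\big).
\]
In the sum, the term $j=0$ is less than $n$. The terms with $j\ge1$ and
$b^j\le\ln n$ total $O(\sqrt n\ln^2n)$. Since $e^x-1\le2x$ on $[0,1]$, the
remaining terms total at most $2\ln n\sum_{j<J}b^j\le2b^J\ln n$. By the choice
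of $J$, it follows that $\ln\E\,n^W\le\frac14\ln n+O(1)$. Markov's inequality
gives
\begin{equation}\label{eq:tail}
\Pr[W\ge5/2]=O(n^{-9/4}).
\end{equation}

\emph{Step 3: A collision spoils at most two branches.}
Call $u$ and $v$ \emph{clean}. Call a node of $V_{j+1}$ clean if it has
exactly one edge to $V_j$ and that edge leads to a clean node. A clean node
has a unique shortest path to the set $\{u,v\}$. Hence every clean node of
$V_J$ lies in exactly one of $B(u,J)$ and $B(v,J)$.

Let $N_j$ count the clean nodes of $V_j$. At the start of round $j$, these
nodes have $2r$ unmatched half-edges if $j=0$, and $bN_j$ if $j\ge1$. In a
collision of round $j$, the partner lies at a node $w$ of $V_j$ or $V_{j+1}$.
Mark the selected half-edge. If $w\in V_j$, also mark the partner. If
$w\in V_{j+1}$, also mark the half-edge whose selection discovered $w$.

Consider a half-edge at a clean node of $V_j$ that is unmatched when the round
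starts and unmarked when it ends. It was selected, it discovered a new node,
and that node received no other edge from $V_j$. So it gives its own clean
node of $V_{j+1}$. Therefore
\[
N_1\ge2r-2X_0,\qquad N_{j+1}\ge bN_j-2X_j\quad(j\ge1),
\]
and so $N_J\ge b^{J-1}(2r-2W)$. Outside the event in \eqref{eq:tail} we have
$2r-2W>1$. The maximality of $L$ then gives
$N_J\ge b^{J-1}>n/(64r^2b^3)\ge n/(64r^5)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\textbf{(i)} By Lemma~\ref{lem:expand}, $G$ is w.h.p.\ an $h$-expander.
Condition on such a graph, on the anchors and on the rule's extra randomness.
The source is still uniform, so \eqref{eq:lower} applies. Both of its terms
are $o(1)$ when $k=o(\log n)$.

\textbf{(ii)} \emph{Identification.}
Give each node $v$ the $k$ bits $\mathbf 1\{\SPD(v,v_i)\le J\}$. Two nodes
have the same bits only if no anchor lies in the symmetric difference of their
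radius-$J$ balls. On a graph satisfying Lemma~\ref{lem:separate}, this happens
for some pair with probability at most
\[
n^2\exp\!\big(-k/(64r^5)\big)\le1/n .
\]
The bits of the source are $\mathbf 1\{y_i\le J\}$, which the learner knows.
Let $\widehat v$ be a node with these bits. Then w.h.p.\ $\widehat v=v_0$, and
so $\SPD(\cdot,\widehat v)=f_{G,v_0}$.

\emph{Depth budget.}
Start from $H_0(v)=\{\Psi(v)\}$ and apply $L$ layers of the update
\[
H_{\ell+1}(v)=H_\ell(v)\cup\bigcup_{w\in\Nb(v)}H_\ell(w).
\]
Then $H_L(v)=\Psi(B(v,L))$. If $\Psi$ is injective,
\[
\SPD(v,v_i)\le J\iff H_L(v)\cap H_L(v_i)\ne\emptyset .
\]
The decoder can therefore test whether $v$ has the bits of the source, using
only $H_L(v)$ and the encoded context $\{(H_L(v_i),y_i)\}_{i\le k}$. Finally,
$b^{2L}\le n$ gives the stated bound on $L$.
\end{proof}

\begin{remark}
The encoding serves only to give nodes distinct names, a standard device in
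message passing \cite{loukas}. If the anchors carry distinct marks, then
spreading these marks for $J\le\log n/\log(r-1)$ layers computes the same bits
without any positional encoding.
\end{remark}

\begin{corollary}
The metric dimension of $G\sim\Gcal_{n,r}$ is w.h.p.\ $\Theta(\log n)$.
\end{corollary}

\begin{proof}
The anchors in the proof of (ii) separate all pairs. Conversely, if $\bd$ is
injective, the left side of \eqref{eq:lower} equals $1$ for some $g$. This
forces $k=\Omega(\log n)$.
\end{proof}

\subsection{Status of the Constant-Shot Assertion}\label{subsec:status}

By Theorem~\ref{thm:main}(i), every Lap-GNP with a constant number of contexts
succeeds with probability $o(1)$, whatever its depth and spectral dimension.
This remains true after conditioning on any event whose probability is bounded
away from zero. The conclusion of (b) is therefore false, and (b) is true as
an implication exactly when A1--A4 cannot hold together. In particular, (b) is
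incompatible with the claim in \cite{yan2025} that the assumptions hold w.h.p.

In \cite{yan2025}, A1 carries no probabilistic qualifier and is presented as a
property of the construction. Read in that way it is false, so (b) holds
vacuously.

\begin{proposition}
For every $n>r$ with $rn$ even, there is a connected $r$-regular graph on $n$
nodes on which $\Psi$ depends on the eigenbasis whenever $M\ge2$.
\end{proposition}

\begin{proof}
Take the circulant graph on $\Zbb/n\Zbb$ with steps
$\pm1,\dots,\pm\lfloor r/2\rfloor$, together with $n/2$ if $r$ is odd. The
Fourier modes $j$ and $-j$ have the same eigenvalue, so at most one nonzero
eigenvalue is simple. Hence some $\phi\in\{\phi_1,\phi_2\}$ shares its
eigenspace with another basis vector $\phi'$. An orthogonal change of basis
can replace $\phi$ by $\phi'$ or by $(\phi+\phi')/\sqrt2$. If the coordinate
$\phi(v)^2$ of $\Psi$ were unchanged by both, then $\phi^2=(\phi')^2$ and
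$\phi\phi'=0$ at every node. This forces $\phi=0$, a contradiction.
\end{proof}

\section{Conclusions and Limitations}\label{sec:concl}

Locating a source in a random regular graph takes $\Theta(\log n)$ distance
observations. The lower bound of \cite{yan2025} follows from a count of
boundary edges and holds for every architecture. Its upper bound becomes true
when the constant context size is replaced by a logarithmic one.

\subsection{Existing Limitations}
If A1 is weakened to hold only w.h.p., we do not decide whether A1--A4 hold
together, that is, whether (b) is then false or vacuous. In neither case does
it give constant-shot identification. The injectivity of $\Psi$ remains a
hypothesis, as in \cite{yan2025}; we need it only to realize the decision rule
as a Lap-GNP of the stated depth. Our results concern identifiability, and say
nothing about training or about the drug-interaction experiments of
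\cite{yan2025}.

\subsection{Future Extensions}
We have not optimized the constant $192\,r^5$. It would be interesting to
locate the transition in $k/\log n$, and to find how small the node states can
be at the stated depth.

\end{document}
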